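# The price of bounds and rounding in a complex synapse

Claude

*Autonomous unpublished manuscript*

**The synapse of Benna and Fusi stores memories in a chain of communicating vessels and forgets as $1/\sqrt t$. Its variables are bounded and randomly rounded. A variance estimate suggested that $O(\sqrt{\log N})$ levels per variable preserve a memory lifetime almost linear in the number $N$ of synapses. We analyze the nonlinear model rigorously, for the original couplings, balanced random inputs and a common bound $\pm B$ on all variables. In a long chain without rounding, rare overflows turn the decay into $t^{-3/2}$, up to logarithms, after an age $e^{(1+o(1))B/\sigma}$, where $\sigma$ is a constant of the linear chain. With rounding, $o(\log^2N)$ levels give a lifetime of at most $N^{1/3+o(1)}$, whatever the length of the chain. For a suitable length, order $\log^2N$ levels give a lifetime of order $N/\log^3N$. This rises to $N/\log N$ if each plasticity event moves the weight by about $\log N$ levels.**

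## Introduction

A synapse that keeps learning must overwrite what it has stored, and a limited dynamic range makes it do so quickly. A single variable confined to $[-B,B]$ forgets after about $B^2$ modifications (Parisi, 1986; Fusi and Abbott, 2007; see also Lepre, 2026). The cascade model uses hidden states to obtain a $1/t$ decay, so that $N$ synapses retain about $\sqrt N$ memories (Fusi et al., 2005). Benna and Fusi (2015) went much further with a chain of $m$ variables that exchange liquid. Their chain forgets as $1/\sqrt t$ and retains of order $N/\log N$ memories.

That calculation concerns a linear system. The model that they simulate is nonlinear, because every variable has rigid bounds and is randomly rounded to a grid. The linear weight has a standard deviation of order $\sqrt{\log N}$, from which they concluded that $O(\sqrt{\log N})$ levels are enough. Their simulations suggested that rounding leaves the scaling intact.

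They also stressed that the memory depends on the conservation of liquid. An overflow violates this conservation law, and so does every rounding. How many levels does the chain need before these violations stop mattering? We know of no rigorous treatment of this question. The general bounds of Lahiri and Ganguli (2013) do not decide it, since they depend on the number of joint states, which for the proposed chain exceeds every power of $N$.

Here we answer the question for the original couplings and a common bound on all variables. With $O(\sqrt{\log N})$ levels the lifetime is at most $N^{1/3+o(1)}$, asymptotically less than that of the cascade model. Bounds alone call for a range of order $\log N$, and we identify the sharp constant. Bounds and rounding together call for order $\log^2N$ levels. This many also suffice, so an almost linear lifetime is still available with polylogarithmically many levels.

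## The memory benchmark

The state of a synapse is $u=(u_1,\dots,u_m)$, and its weight is $w=u_1$. One step of the flow between the beakers is

$$(Wu)_k=u_k+p_k(u_{k-1}-u_k)+q_k(u_{k+1}-u_k),\qquad u_{m+1}=0,$$

where $q_k=4^{-k}/2$, $p_1=0$, and $p_k=4^{-k}$ for $k\ge2$. The $k$th beaker has cross-section $\mu_k=2^{k-1}$. The inputs $x_t=\pm1$ are independent and unbiased. Write clip for the projection of every coordinate onto $[-B,B]$, where $B\ge1$. We study two models:

$$\begin{aligned}
\text{bounded:}\quad&u(t)=\mathrm{clip}\big(Wu(t-1)+x_te_1\big),\\
\text{quantized:}\quad&u(t)=\mathrm{clip}\big(\lfloor Wu(t-1)+U_t\rfloor+h\,x_te_1\big).
\end{aligned}$$

In the quantized model the coordinates of the $U_t$ are independent and uniform on $[0,1)$, and $1\le h\le B$ are integers. The case $h=1$ is the fully discretized model of Benna and Fusi with $2B+1$ levels.

We use their ideal observer. For $N$ independent synapses in the steady state, the signal and the signal to noise ratio of a memory of age $t$ are

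$$r(t)=\mathbb E[x_0w_t],\qquad \mathrm{SNR}(t)=\frac{\sqrt N\,r(t)}{\sqrt{\mathbb Ew^2-r(t)^2}} .$$

The lifetime $t^*$ is the number of ages $t\ge1$ with $\mathrm{SNR}(t)\ge1$. Our lower bounds hold on an initial interval of ages, so the results apply equally to the first crossing of the threshold.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

## Rigid bounds and the loss of liquid

Let $G(t)=(W^t)_{11}$ for the infinite linear chain. The variance that its weight gains per unit of logarithmic time is

$$\sigma^2=\lim_{j\to\infty}\frac1{\log4}\sum_{4^j\le t<4^{j+1}}G(t)^2. \tag{1}$$

The limit exists (Methods M.2), and numerically $\sigma\approx1.34$.

A heuristic argument shows what to expect. Follow one molecule of the liquid added by a memory. By time $t$ it has visited the first beaker about $\sqrt t$ times, and it is lost if that beaker overflows during a visit. If overflows have probability $p$ per step, losses set in at an age $\tau\approx p^{-2}$. Older inputs contribute little to the weight, so $p\approx\exp(-B^2/(2\sigma^2\log\tau))$. Together these relations give $\log\tau\approx B/\sigma$.

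The difficulty is that overflows come in clusters, which the molecule might miss altogether. We show in Methods M.3 that it does not.

**Theorem 1.** *Consider the bounded model and put $\tau=e^{B/\sigma}$. For every $\varepsilon>0$ there are positive constants $c_\varepsilon,C_\varepsilon,B_\varepsilon$ such that, for all $B\ge B_\varepsilon$, all $m$ and all $t\ge1$,*

$$\frac{c_\varepsilon}{\sqrt t}\min\Big(1,\frac{\tau^{1-\varepsilon}}t\Big)-t\,8^{-m}\;\le\; r(t)\;\le\;\frac{C_\varepsilon}{\sqrt t}\min\Big(1,\frac{\tau^{1+\varepsilon}\log^2(2t)}t\Big).$$

*If $N,B\to\infty$ with $B/(\sigma\log N)\to b<\infty$, then uniformly in $m$*

$$t^*\le N^{\min(1,\,(1+2b)/3)+o(1)},$$

*with equality when $m\ge\log_2N$.*

An almost linear lifetime therefore requires $B\ge(\sigma-o(1))\log N$.

## Discretization and scaling properties

Rounding has a second effect, which we again describe heuristically first. One level of the $k$th beaker holds about $2^k$ units of liquid. If neighboring levels typically differ by $\Delta_k$, the variable $u_k$ jumps with probability about $4^{-k}\Delta_k$ per step. Its rounding thus adds a variance of order $\Delta_k$ per step to the total amount of liquid. Each beaker, however slow, is a noise source at least comparable to a unit input.

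The differences are in turn driven by all the faster noise. Ignoring constants, $\Delta_k^2\approx h^2+\sum_{j<k}\Delta_j$, so that $\Delta_k\approx h+k$. For $h\le m$ the weight should then have variance $\sum_k\Delta_k^2\approx m^3$. When all the differences line up, it should reach $\sum_k\Delta_k\approx m^2$. The next two theorems, proved in Methods M.4–M.6, confirm this picture.

**Theorem 2.** *In the quantized model, for all $m$, $N$ and $1\le h\le B$,*

$$t^*\le e^{C\sqrt B}\,N^{1/3}.$$

*If $m\ge\log_2N$, then also $t^*\ge\lfloor c(N/B^2)^{1/3}\rfloor$.*

**Theorem 3.** *There are integers $m_0,C_0$ with the following property. In the quantized model with $m\ge m_0$, $1\le h\le m$ and $C_0m^2\le B\le2^m$,*

$$\mathbb Ew^2\asymp m^3,\qquad \mathrm{SNR}(t)\asymp h\sqrt{\frac N{t\,m^3}}\quad\text{for }1\le t\le c\,4^m .$$

*For $m=\lceil\log_4N\rceil$ it follows that $t^*\asymp h^2N/\log^3N$.*

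Thus order $\log^2N$ levels are necessary for any lifetime $N^{1/3+\delta}$ with fixed $\delta>0$, and sufficient for an almost linear one. Theorem 3 also gives a simple improvement of the model. Raising the plasticity step from one level to $m$ levels multiplies the signal by $m$, while the noise and the sufficient range stay of the same order.

| Model | Bound $B$ | Lifetime |
|---|---|---|
| Bounded, $m\ge\log_2N$ | $b\sigma\log N$, $0<b\le1$ | $N^{(1+2b)/3+o(1)}$ |
| Quantized, $m\ge\log_2N$ | $o(\log^2N)$ | $N^{1/3+o(1)}$ |
| Quantized, $m=\lceil\log_4N\rceil$, $h=1$ | $C_0m^2$ | $\asymp N/\log^3N$ |
| Quantized, $m=\lceil\log_4N\rceil$, $h=m$ | $C_0m^2$ | $\asymp N/\log N$ |

## Testable predictions

Overflow leaves a different signature from the leak at the end of the chain. The leak cuts the signal off exponentially. Overflow in a long bounded chain changes the log-log slope from $-1/2$ to $-3/2$, at an age whose logarithm is asymptotically linear in $B$.

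For orientation, $e^{B/\sigma}$ is about $2\times10^3$ for $B=10$ and $3\times10^6$ for $B=20$, although corrections may be substantial at such values. Rounding can be tested separately, by widening the bounds and measuring how the variance grows with $m$.

## Discussion

The range that the chain needs is set by the rare excursions of its weight. A memory passes through the first beaker many times, so even very infrequent overflows erase it.

### Relation to earlier work

The costs found here belong to this particular implementation. Wang et al. (2026), for example, obtain a $1/\sqrt t$ recall curve from logarithmically many bits, using a different architecture and a readout that knows the age of the memory.

The closest analogue of Theorem 1 that we know is the two-dimensional Gaussian surface between two walls, whose equilibrium correlation length is exponential in the distance between the walls (Bricmont et al., 1986).

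Our proof borrows the thick points of logarithmically correlated fields (Kahane, 1985; Hu et al., 2010) and the multiscale second moment method (see e.g. Bolthausen et al., 2001). It is guided by the dimension criterion for hitting the range of a stable process (Hawkes, 1971). The kernel estimates follow Nash (1958), and our martingale inequalities are variants of those of Burkholder (1966) and Freedman (1975).

### Limitations

Our statements concern scaling. They do not contradict the simulations of Benna and Fusi, which used a few tens of levels and chains of about a dozen variables. We have not treated branched networks, half-integer grids, or bounds that shrink along the chain. For the quantized model we determine the order of the required range, but not its constant.

## Methods

### M.1 Coupling two synapses

The rows of $W$ are nonnegative and sum to at most one, so only $u_1$ is ever clipped. Let $\kappa_t$ be the signed amount removed by clipping at time $t$. We call $t$ a *spill* if $\kappa_t\ne0$, and write $Z$ for the set of spills. In the bounded model we set $h=1$.

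Drive two copies with the same $x_t$ and $U_t$. The dynamics preserves the coordinatewise order. Since $\mathbb E\lfloor a+U\rfloor=a$ and clipping is a contraction, the difference $d$ of the copies satisfies $\mathbb E|d(t)|\le W^t|d(0)|$ coordinatewise. For finite $m$ we have $W^t\to0$, so the steady state, which exists by compactness, is unique.

Let $G_m(t)=(W^t)_{11}$. Two stationary copies that differ only in $x_0=\pm1$ have $\mathbb Ed_1(t)=2r(t)$. Hence $0\le r(t)\le hG_m(t)$ and $r(0)\ge1/2$. Bessel's inequality gives $\mathbb Ew^2\ge r(0)^2+r(t)^2$ for $t\ge1$, and therefore

$$\sqrt N\,r(t)/B\le\mathrm{SNR}(t)\le2\sqrt N\,r(t). \tag{2}$$

### M.2 The linear chain

Regard $W$ as the transition matrix of a walk that is killed on reaching $m+1$. Let $f_m(t)$ be the probability that its first return to site 1 takes $t$ steps. Write $f=f_\infty$, $F(t)=1-\sum_{s\le t}f(s)$ and $T_{ij}=4^{\max(i,j)}$. Note that $f_m\le f$.

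**Lemma 1.** *There is an integer $A\ge2$ such that the following hold for all $m$.*

*(a) $(W^t)_{ij}\le C2^j(t+T_{ij})^{-1/2}e^{-ct/4^m}$ and $|((1-W)W^t)_{ij}|\le C2^j(t+T_{ij})^{-3/2}$.*

*(b) $G_m$ is nonincreasing and $0\le G(t)-G_m(t)\le t8^{-m}$. Moreover $G(t)\asymp F(t)\asymp(1+t)^{-1/2}$ and $f(t)\asymp t^{-3/2}$.*

*(c) $(W^t)_{ij}\ge c2^jt^{-1/2}$ for $AT_{ij}\le t\le4^m/A$.*

*(d) The limit (1) exists and is positive.*

*Proof.* (a) The operator $W$ is self-adjoint on $\ell^2(\mu)$ with spectrum in $[3/4,1]$. With $\varphi_{m+1}=0$, its Dirichlet form is

$$\mathcal E(\varphi)=\langle\varphi,(1-W)\varphi\rangle=\sum_k\frac{(\varphi_k-\varphi_{k+1})^2}{8\mu_k}.$$

The Cauchy–Schwarz inequality gives

$$(\varphi_i-\varphi_j)^2\le C2^{\max(i,j)}\mathcal E(\varphi),\qquad \varphi_i^2\le\sum_k|\varphi_k^2-\varphi_{k+1}^2|\le C\mathcal E(\varphi)^{1/2}\|\varphi\|. \tag{3}$$

The first bound, with $j=m+1$, gives $\|W\|\le1-c4^{-m}$. The second, together with $\mathcal E(W^t\varphi)\le\|\varphi\|^2/(1+t)$, gives $\|W^t\|_{2\to\infty}\le C(1+t)^{-1/4}$. Splitting $W^t$ into three nearly equal factors and using duality, we obtain

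$$\frac{(W^t)_{ij}}{\mu_j}\le\frac{Ce^{-ct/4^m}}{(1+t)^{1/2}},\qquad\frac{|((1-W)W^t)_{ij}|}{\mu_j}\le\frac C{(1+t)^{3/2}} .$$

Both kernels are symmetric in $i,j$. The first is therefore also at most $C2^{-\max(i,j)}$. The second is at most $C8^{-\max(i,j)}$, because row $k$ of $1-W$ has at most three nonzero entries, each of size $O(4^{-k})$.

(b) Diagonal entries of the powers of a positive semidefinite contraction are nonincreasing. This applies to $G_m$. It applies to $f(t)$ for $t\ge2$ after restricting $W$ to the sites $k\ge2$.

The paths counted by $G-G_m$ step from $m$ to $m+1$. Their total weight is at most $t\,q_m\sup_s(W_\infty^s)_{m+1,1}\le t\,q_m/\mu_{m+1}\le t8^{-m}$.

The transform $\hat G(s)=\sum_tG(t)(1+s)^{-t-1}$ is the input impedance of a ladder with capacitances $\mu_k$ and resistances $8\mu_k$. Removing the first rung doubles all of these, so

$$1/\hat G(s)=s+1/\big(8+2\hat G(4s)\big).$$

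Thus $y(s)=\sqrt s\,\hat G(s)$ satisfies

$$y(s)\le y(4s)+8\sqrt s,\qquad 1/y(s)\le1/y(4s)+\sqrt s.$$

It follows that $y\asymp1$ on $(0,1]$ and that $y(4^{-j}s)$ converges for every $s>0$.

By the renewal equation, $\sum_tF(t)(1+s)^{-t}=1/(s\hat G(s))$. So $G$ and $F$ are nonincreasing and have transforms $\asymp s^{-1/2}$. Taking $s=1/t$ gives their upper bounds. Taking $s=\delta/t$ then gives $c\sqrt{t/\delta}\le C\sqrt t+G(t)t/\delta$, which is the lower bound when $\delta$ is small. The same argument applies to $F$. Finally, monotonicity places $f(t)$ between constant multiples of $(F(t)-F(Ct))/t$ and $F(\lfloor t/2\rfloor)/t$.

(c) The function $\varphi_i=(W^t)_{ij}/\mu_j$ has $\mathcal E(\varphi)\le Ct^{-3/2}$ by (a). Applying the first bound in (3) to each index in turn gives

$$|(W^t)_{ij}/\mu_j-G_m(t)|\le C(T_{ij}/t)^{1/4}t^{-1/2}.$$

Now use (b) and take $A$ large.

(d) The functions $v\mapsto2^jG(\lfloor4^jv\rfloor)$ are nonincreasing and at most $Cv^{-1/2}$. By Helly's theorem every subsequence has a further subsequence that converges almost everywhere. Every such limit has the same Laplace transform, $\lim_jy(4^{-j}s)/\sqrt s$. Hence the integrals of their squares over $[1,4]$, which are the sums in (1), converge. The limit is positive by (b). ∎

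Numerical iteration of the recursion gives $y\approx2.378$ for small $s$, and hence the estimate $\sigma\approx2.378/\sqrt\pi$. No proof uses this value.

Let $0=S_0<S_1<\cdots$ be the times at which the walk visits site 1, with $S_k=\infty$ after killing. Let $R$ be the set of finite $S_k$, so that $\mathbb P(t\in R)=G_m(t)$. We take $R$ independent of the synapse. Let $G_m^{[k]}(t)$ be the probability that $t\in\{S_1,\dots,S_k\}$.

**Lemma 2.** *For $t,k\ge1$,*

$$c\,t^{-3/2}\min(t,k^2)-t8^{-m}\le G_m^{[k]}(t)\le Ck^2t^{-3/2}.$$

*Proof.* The paths lost by killing have total weight at most $t8^{-m}$, so we may take $m=\infty$. Then $\mathbb P(S_i\ge t)\le i\,\mathbb E\min(S_1,t)/t\le Ci/\sqrt t$.

For the lower bound, require one of the $i$ gaps to exceed $t/2$. For $i\le1+c\sqrt t$ this gives

$$\mathbb P(S_i=t)\ge i\,\mathbb P(S_{i-1}<t/2)\min_{t/2<s\le t}f(s)\ge c\,i\,t^{-3/2},$$

and we sum over $i$.

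For the upper bound, let $g(t)=\sum_ie^{-i/k}\mathbb P(S_i=t)$. This is the $(1,1)$ entry of $(EWE)^t$, where $E=\mathrm{diag}(e^{-1/(2k)},1,1,\dots)$, so it is nonincreasing. Therefore

$$\tfrac t2\,g(t)\le\sum_ie^{-i/k}\,\mathbb P(S_i\ge t/2)\le Ck^2/\sqrt t.$$

Since $G_\infty^{[k]}\le e\,g$, the bound follows. ∎

### M.3 The bounded chain: proof of Theorem 1

Fix $0<\varepsilon<1/2$. In this section constants may depend on $\varepsilon$, and $B$ is large.

**Lemma 3.** *There is an integer $n\asymp\tau^{1+\varepsilon}$ such that, if $4^m\ge Cn$, then from every initial state*

$$\mathbb P\big(R\cap Z\cap[1,n]\ne\emptyset\big)\ge c.$$

*Proof.* Write $w_t=v_t+\varphi_t-\psi_t$, where

$$v_t=(W^tu(0))_1,\qquad\varphi_t=\sum_{i=0}^{t-1}G_m(i)x_{t-i},\qquad\psi_t=\sum_{s=1}^tG_m(t-s)\kappa_s.$$

Both $|w_t|$ and $|v_t|$ are at most $B$. Choose deterministic signs $s_t=\pm1$ with $s_tv_t\ge0$.

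*Thick times.* Choose $\sigma/(1+\varepsilon)<\sigma'<\sigma''<\sigma$ and $\tfrac12(\sigma'/\sigma'')^2<\gamma<\tfrac12$. Let $\omega$ be a large fixed power of 4. Let $J$ be minimal with $\omega^J\ge\tau^{1+\varepsilon}$, and put $n=2\omega^J$.

For $n/2<t\le n$, split $\varphi_t$ into independent blocks $\varphi_{t,0},\dots,\varphi_{t,J}$, according to whether the lag $i$ lies in $[0,\omega)$, $[\omega,\omega^2)$, …, or $[\omega^J,t)$. For a constant $j_0$, call $t$ *thick* if

- $s_t\varphi_{t,j}\ge\sigma'\log\omega$ for $j_0\le j<J$, and
- $s_t\varphi_{t,j}\ge0$ for all other $j$.

If $j_0$ and $4^m/n$ are large enough, Lemma 1(b,d) shows that the blocks with $j_0\le j<J$ have variance at least $\sigma''^2\log\omega$ and uniformly small summands. By the central limit theorem, each condition then has probability at least $\omega^{-\gamma}$. Here $\omega$ is chosen first and $j_0$ afterwards. The conditions with threshold zero have probability at least $1/2\ge\omega^{-\gamma}$.

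At a thick time,

$$s_t\psi_t\ge\sigma'(J-j_0)\log\omega-B\ge cB. \tag{4}$$

Let $\pi_t=\mathbb P(t\text{ is thick})$. For $t\le t'$, the blocks of $t'$ with $\omega^{j+1}\le t'-t$ use only inputs after time $t$. Dropping the other conditions on $t'$ gives

$$\mathbb P(t\text{ and }t'\text{ are thick})\le C\pi_t\pi_{t'}\Big(\frac n{1+t'-t}\Big)^\gamma.$$

Also $\mathbb P(t,t'\in R)=G_m(t)G_m(t'-t)$. Define

$$Y=\frac2n\sum_{n/2<t\le n}\frac{\mathbf 1\{t\text{ is thick},\ t\in R\}}{\pi_tG_m(t)}.$$

Then $\mathbb EY=1$, and because $\gamma<1/2$,

$$\mathbb EY^2\le\frac Cn\sum_{d=0}^n\Big(\frac n{1+d}\Big)^{\gamma+1/2}\le C.$$

*From thick times to spills.* Since $\log n\asymp B$, Hoeffding's inequality shows that $\Omega=\{\max_{t\le n}|\varphi_t|\le CB\}$ has probability at least $1-2/n$. On $\Omega$ we have $|\psi_t|\le CB$ for all $t\le n$.

Fix the inputs, and with them $Z$. For $z\in Z\cap[1,t]$, let $H(z,t)$ be the probability that $z$ is the largest point of $(t-R)\cap Z$. For each $s\in Z\cap[1,t]$, decomposing at this point gives $G_m(t-s)=\sum_{z\ge s}H(z,t)G_m(z-s)$. As $\kappa$ is supported on $Z$,

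$$\psi_t=\sum_zH(z,t)\,\psi_z.$$

By (4), every thick time therefore has $\sum_zH(z,t)\ge c$ on $\Omega$. Decomposing at the last visited spill, and using that $G_m$ is nonincreasing, we get for such $t$

$$\mathbb P_R\big(t\in R,\ R\cap Z\cap[1,t]\ne\emptyset\big)=\sum_zG_m(z)H(z,t)\ge c\,G_m(t).$$

Hence

$$\mathbb E\big[Y;\,R\cap Z\cap[1,n]\ne\emptyset\big]\ge c\,\mathbb E[Y;\Omega]\ge c\big(1-C/\sqrt n\big).$$

The Cauchy–Schwarz inequality and the bound on $\mathbb EY^2$ finish the proof. ∎

**Upper bound on the signal.** Let $\rho(t)$ be the supremum over initial states of $\mathbb P(t\in R,\ R\cap Z\cap[1,t)=\emptyset)$. Clearly $\rho\le G_m$. We claim that for all $m$ and $t\ge1$,

$$\rho(t)\le Cn\log^2(2t)\,t^{-3/2}. \tag{5}$$

If $4^m<Cn$, this follows from $G_m(t)\le C4^mt^{-3/2}$, a consequence of Lemma 1(a).

Otherwise use $\mathbb P(S_k\le n)\le(1-F(n))^k\le e^{-ck/\sqrt n}$. Together with Lemma 3, this shows that from any state one of the first $C\sqrt n$ returns is a spill with probability at least $c$. By the Markov property at return times, $S_1,\dots,S_k$ are all finite and outside $Z$ with probability at most $Ce^{-ck/\sqrt n}$. Thus $\rho(t)\le G_m^{[k]}(t)+Ce^{-ck/\sqrt n}$. Taking $k=\lceil C\sqrt n\log(2t)\rceil$ in Lemma 2 proves (5).

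Now treat $x_0$ as a real parameter $\xi\in[-1,1]$. The state is piecewise linear in $\xi$. Its derivative evolves by $W$, except that the first coordinate is set to zero at every spill. For almost every $\xi$, therefore,

$$\partial w_t/\partial\xi=\mathbb P_R\big(t\in R,\ R\cap Z\cap[0,t]=\emptyset\big). \tag{6}$$

Averaging over $\xi$ and the other inputs gives $r(t)\le\rho(t)$, which proves the upper bound.

**Frequency of spills.** Let $p=\mathbb P(|w|=B)$ in the steady state, and put $n'=\lceil n^{1+\varepsilon}\rceil$. Start from $u(0)=(\xi,\dots,\xi)$ and differentiate in $\xi$ as above. Decomposing each path at the earliest time $s\ge1$ at which it is at site 1, we obtain

$$\mathbb E\,\frac{\partial w_{n'}}{\partial\xi}\le\sum_{s=1}^{n'}F(s-1)\,\rho(n'-s)\le Cn^{-\varepsilon/2}\log^2n.$$

For the last step, split the sum at $n'/2$, and use (5) and $\sum_t\rho(t)\le C\sqrt n\log^2n$.

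Let $w^+$ be the weight at time $n'$ when $\xi=B$. Integrating over $[-B,B]$ and using symmetry gives $\mathbb Ew^+\le1$. Flipping $x_s$ changes $w^+$ by at most $2G(n'-s)$.

McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $c_s$ exceeds its mean by $y$ with probability at most $\exp(-2y^2/\sum c_s^2)$. Since $w^+$ dominates the stationary weight,

$$p\le2\exp\Big(-\frac{(B-1)^2}{2(\sigma^2+o(1))\log n'}\Big)\le p_0:=\tau^{-(1-2\varepsilon)/2}.$$

**Lower bound on the signal.** Return to (6). If $s$ is a spill for some $\xi\in[-1,1]$, then by monotonicity $|w_s|=B$ for $x_0=1$ or for $x_0=-1$. This has probability at most $2p_0$.

A fixed path with at most $k=\lfloor1/(8p_0)\rfloor$ returns therefore avoids all such times with probability at least $1/2$. So $r(t)\ge G_m^{[k]}(t)/2$. Lemma 2 gives the stated bound after renaming $\varepsilon$.

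The assertions about $t^*$ follow from (2) with $\tau=N^{b+o(1)}$. For $m\ge\log_2N$ and $t\le N$, the error $t8^{-m}$ is at most $N^{-2}$ and is negligible. ∎

### M.4 Accumulation of rounding noise

Write the quantized dynamics as

$$u(t)=Wu(t-1)+hx_te_1+\eta(t)-\kappa_te_1,$$

and put $D_i(t)=4^i|((1-W)u(t))_i|$, which is at most $3B$. Let $\mathcal F_t$ denote the history up to time $t$.

Given $\mathcal F_{t-1}$, the input $x_t$ and the rounding errors $\eta_i(t)\in(-1,1)$ are independent and centered. Rounding a number with fractional part $a$ has variance $a(1-a)$. The conditional variance of $\eta_i(t)$ is thus at most $4^{-i}D_i(t-1)$, and at least half of this when $4^i\ge6B$.

For a row vector $\ell$ and a horizon $n$, define the martingale

$$M_t=\ell W^nu(0)+\sum_{s=1}^t\ell W^{n-s}\big(hx_se_1+\eta(s)\big).$$

Let $\zeta\ge1$ be the first spill. Then $M_n=\ell u(n)$ on $\{\zeta>n\}$. Also $|M_{t\wedge\zeta}|\le2B\|\ell\|_1$, and the increments of $M$ are at most $2h\|\ell\|_1$ in absolute value.

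Put $a_i(s)=4^{-i}(\ell W^s)_i^2$. The predictable quadratic variation is

$$\langle M\rangle_n=4h^2\sum_{s<n}a_1(s)+V_n,\qquad V_n\le\sum_i\sum_{s<n}a_i(s)D_i(n-1-s), \tag{7}$$

where $V_t$ denotes the part due to rounding. Conversely, $V_n$ is at least half the sum of the terms with $4^i\ge6B$.

We use the rows $\ell=e_1$ and $\ell_j=4^je_j(1-W)$, for which $\|\ell_j\|_1\le3$. Lemma 1(a) gives

$$a_i(s)\le\frac{Ce^{-cs/4^m}}{s+4^i}\quad\text{for }e_1,\qquad a_i(s)\le\frac{C\,16^j}{(s+T_{ij})^3}\quad\text{for }\ell_j. \tag{8}$$

**Lemma 4.** *Let $K$ be a large integer, $m\ge K$ and $B\le K^3$. Take $\ell=e_1$ and $n=4^K$. From every initial state,*

$$\mathbb P(\zeta>n,\ V_n<cK^3)\le2^{-K/3}.$$

*Proof.* We use the rounding noise of the beakers $\sqrt K\le i\le K/4$, all of which have $4^i\ge6B$. For these, put $n_i=A4^i$ and

$$\beta_i=\inf_{u(0)}\mathbb E\big[D_i(n_i)+K^4\mathbf 1\{\zeta\le n_i\}\big]\le2K^4.$$

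*Time averages.* Let $X(t)=D_i(t)+K^4\mathbf 1\{Z\cap(t-n_i,t]\ne\emptyset\}$. Then $\mathbb E[X(t)\mid\mathcal F_{t-n_i}]\ge\beta_i$. The deviations of $X(t)$ from these conditional means are at most $2K^4$, and they are orthogonal at times $n_i$ or more apart.

For any horizon $n$ and deterministic weights $a(s)\ge0$ supported on $s<n-n_i$, Chebyshev's inequality therefore gives

$$\mathbb P\Big(\zeta>n,\ \sum_sa(s)D_i(n-1-s)<\frac{\beta_i}2\sum_sa(s)\Big)\le\frac{CK^8n_i\max_s a(s)}{\beta_i^2\sum_sa(s)}. \tag{9}$$

*A martingale inequality.* Let $M$ have increments bounded by $I$, and put $E=\mathbb E|M_n-M_0|$. Stop $M$ when $|M_t-M_0|$ first exceeds $\sqrt v$. By Doob's inequality this happens with probability at most $E/\sqrt v$. The stopped quadratic variation has mean at most $(\sqrt v+I)E$. Hence

$$\mathbb E|M_n-M_0|\ge\frac v{2\sqrt v+I}\;\mathbb P(\langle M\rangle_n\ge v). \tag{10}$$

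*The recursion.* We show by induction on $j\in[\sqrt K,K/4]$ that, for an absolute constant $c_0>0$,

$$\beta_j\ge c_0\Big(1+\sum_{\sqrt K\le i\le j/2}\beta_i\Big)^{1/2}. \tag{11}$$

Take the row $\ell_j$ and the horizon $n_j$. For $i<j$,

$$\sum_{s<n_j}((1-W)W^s)_{ji}=-(W^{n_j})_{ji}.$$

Lemma 1(c) and the Cauchy–Schwarz inequality then give $\sum_{s<n_j}a_i(s)\ge c$. By (8), $a_i(s)\le C4^{-j}$. For $i\le j/2$ we may therefore discard the $n_i$ largest lags and keep half of this lower bound.

Apply (9) to each $i$ in (11), using $\beta_i\ge c_0$ from the induction. The failure probabilities sum to at most $CK^92^{-\sqrt K}\le1/2$. With $v=c(h^2+\sum_i\beta_i)$, formula (7) now gives

$$\mathbb P(\langle M\rangle_{n_j\wedge\zeta}\ge v)\ge\tfrac12-\mathbb P(\zeta\le n_j).$$

Apply (10) to the martingale stopped at $\zeta$, whose increments are at most $6h\le C\sqrt v$. Since $|M_0|\le\mathbb E|M_{n_j\wedge\zeta}|$, we get

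$$c\sqrt v\,\big(\tfrac12-\mathbb P(\zeta\le n_j)\big)\le2\,\mathbb E|M_{n_j\wedge\zeta}|\le2\,\mathbb ED_j(n_j)+12B\,\mathbb P(\zeta\le n_j).$$

Both $B$ and $\sqrt v$ are $O(K^3)$, so the terms containing $\mathbb P(\zeta\le n_j)$ are absorbed by the term $K^4\mathbb P(\zeta\le n_j)$ in $\beta_j$. This proves (11).

Let $z_s=\min\{\beta_j/j:4^s\sqrt K\le j\le K/4\}$. Then $z_0\ge c_0/K$. Keeping the terms $j/4\le i\le j/2$ in (11) gives $z_{s+1}\ge c\sqrt{z_s}$. Hence $z_s\ge c$ for $s=\lceil\log_2\log K\rceil$. In particular, $\beta_i\ge cK$ for $K/8\le i\le K/4$.

*Conclusion.* Take $\ell=e_1$ and $n=4^K$. For $K/8\le i\le K/4$, Lemma 1(c) gives $a_i(s)\ge c/s$ on $2^K\le s\le n/A$. Apply (9) with the weights $c/s$ on this range, whose sum is at least $cK$.

On $\{\zeta>n\}$, each of these beakers then contributes at least $cK^2$ to $V_n$, outside an event of total probability $CK^92^{-K/2}\le2^{-K/3}$. There are at least $cK$ such beakers. ∎

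**Lemma 5.** *Let $K=\lceil C_1\sqrt B\rceil$ for a large constant $C_1$, and let $m\ge K$. From every initial state, $\mathbb P(\zeta\le4^K)\ge2^{-K/3}$.*

*Proof.* Take $\ell=e_1$ and $n=4^K$. The rounding part of each increment is at most one in absolute value. The input part is centered and conditionally independent of it. Since $e^z\ge1+z+z^2/3$ for $|z|\le1$, the process

$$\exp\big(\lambda(M_t-M_0)-\lambda^2V_t/4\big)$$

is a submartingale for $0<\lambda\le1$. Stop it at $n\wedge\zeta$, where $M-M_0\le3B$. Lemma 4 gives

$$e^{-3\lambda B}\le\mathbb P(\zeta\le n)+2^{-K/3}+e^{-c\lambda^2K^3/4}.$$

Choose $\lambda=C/K$ so that the last term is $e^{-K}$. For $C_1$ large the left side is at least $2^{-K/6}$, and the claim follows. ∎

### M.5 Loss of the memory trace: proof of Theorem 2

We will show that

$$\mathcal A(T):=\sum_{t\ge T}r(t)\le e^{C\sqrt B}\,T^{-1/2}\qquad(T\ge1). \tag{12}$$

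By (2), $t^*\le T+2\sqrt N\,\mathcal A(T)$, so the choice $T=\lceil N^{1/3}\rceil$ gives the upper bound of the theorem.

Take $K$ as in Lemma 5. If $m<2K$, then (12) follows from $r(t)\le hG_m(t)\le CB4^mt^{-3/2}$. Assume now that $m\ge2K$.

Consider the two copies with $x_0=\pm1$ and their difference $d\ge0$. The amount of difference lost at time $t$ is the integer $\delta_t=\kappa_t^+-\kappa_t^-\ge0$. If the upper copy spills while the first coordinates differ before clipping, then $\delta_t\ge1$.

**A difference in the weight is lost with appreciable probability.** Say that the difference *covers* $j$ if $d_1,\dots,d_j\ge1$. In that case

$$(Wd)_k\ge1\ \ (k<j),\qquad(Wd)_j\ge1-q_j,\qquad(Wd)_{j+1}\ge q_j/2,$$

where the last bound requires $j<m$. Two numbers $a\ge a'$ rounded with the same $U$ remain different with probability $\min(1,a-a')$, and different beakers are rounded independently.

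Call a step a success if a loss occurs or the difference comes to cover $j+1$. Call it a failure if, without a loss, the difference ceases to cover $j$. Each step is a success with probability at least $q_j/3$ and a failure with probability at most $q_j$. So a success comes first, within $4^j$ steps, with probability at least

$$\tfrac14\big(1-(1-4q_j/3)^{4^j}\big)\ge\tfrac14(1-e^{-2/3})>\tfrac1{10}.$$

Starting from $d_1\ge1$, apply this for $j=1,\dots,2K-1$. With probability at least $10^{-2K}$, either a loss occurs or the difference comes to cover $2K$.

In the latter case, wait $4^K$ further steps. Rounding at beaker $2K$ breaks the cover with probability at most $4^Kq_{2K}=4^{-K}/2$. By Lemma 5, the upper copy spills with probability at least $2^{-K/3}$, and a spill under an intact cover causes a loss.

Altogether, from any pair of ordered states with $d_1\ge1$, a loss occurs within $16^K$ steps with probability at least $e^{-CK}$. Since $d_1\le2B$, we have $\mathbb P(d_1(t)\ge1)\ge r(t)/B$, and so

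$$\sum_{s=t+1}^{t+16^K}\mathbb E\delta_s\ge e^{-CK}r(t)/B. \tag{13}$$

**Balance of liquid.** The expected excess liquid $Q(t)=\sum_k\mu_k\mathbb Ed_k(t)$ is nonnegative and satisfies $Q(t)\le Q(t-1)-\mathbb E\delta_t$. Summing (13) over all times from $t$ onwards gives $\mathcal A(t)\le e^{CK}Q(t)$.

The coordinates $\mathbb Ed_k$ with $k\ge2$ start at zero and evolve linearly. Decompose their paths at the last visit to site 1 and use the self-adjointness of $W$. This gives $Q(t)\le2\sum_{s\le t}r(s)F(t-s)$. Hence, with $\Gamma=e^{CK}$,

$$\mathcal A(t)\le\Gamma\sum_{s=0}^tr(s)F(t-s).$$

At $t=0$ this gives $\mathcal A(0)\le\Gamma B$. Summing over $0\le t\le T$, and using that $\mathcal A$ is nonincreasing, we find

$$T\mathcal A(T)\le\Gamma\mathcal A(0)\sum_{t\le T}F(t)\le C\Gamma^2B\sqrt T.$$

This proves (12).

**Lower bound.** Since $h\le B$, the function $a\mapsto\frac12[\mathrm{clip}(a+h)+\mathrm{clip}(a-h)]$ has slope at least $1/2$ on $[-B,B]$. Thus $\mathbb Ed_1(t)\ge\frac12(W\,\mathbb Ed(t-1))_1$. Keeping only the paths that first return to site 1 at time $t$, we obtain

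$$r(t)\ge\tfrac12f_m(t)\,r(0)\ge c\,t^{-3/2}-t8^{-m}.$$

If $m\ge\log_2N$, then (2) gives $\mathrm{SNR}(t)\ge1$ for $1\le t\le c(N/B^2)^{1/3}$. ∎

### M.6 A sufficient dynamic range: proof of Theorem 3

Let $m$ be large and $h\le m$. We first study the *free* chain, which is rounded but never clipped. For this chain $M_n=\ell u(n)$ always.

**Lemma 6.** *Put $\chi_j(t)=4^j/(t+4^j)$. If the free chain starts with $|u_k(0)|\le L$ for all $k$, then $\mathbb ED_j(t)\le C\,(m+L\chi_j(t))$.*

*Proof.* Take the row $\ell_j$ and the horizon $t$. Summing Lemma 1(a) over a row gives $|M_0|\le CL\chi_j(t)$. By (8),

$$\sum_sa_i(s)\le C16^{-(i-j)_+},\qquad\sum_{s<t}a_i(s)\chi_i(t-1-s)\le C\chi_j(t).$$

For the second bound, the lags $s\ge t/2$ have total weight at most $C\chi_j(t)^2$. For the other lags, $\chi_i(t-1-s)\le2\cdot4^{(i-j)_+}\chi_j(t)$.

Suppose that the lemma holds with constant $X$ at all earlier times. Then (7) gives

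$$\mathbb ED_j(t)^2=M_0^2+\mathbb E\langle M\rangle_t\le C(1+X)(m+L\chi_j(t))^2.$$

Since $D_j(0)\le3L$, the induction closes when $X\ge3$ and $X^2\ge C(1+X)$. ∎

**Lemma 7.** *Start the free chain at zero and put $n=m^24^m$. For a large constant integer $C_2$,*

$$\mathbb Ew_n^2\le Cm^3,\qquad\mathbb P\Big(\max_{t\le n}|w_t|>C_2m^2\Big)\le64^{-m}.$$

*Proof.* For $\ell=e_1$, (8) gives $\sum_sa_i(s)\le Cm$. The first claim follows from (7) and Lemma 6 with $L=0$.

Let $\theta$ be the first time at which $|w_t|>C_2m^2$ or $\max_jD_j(t)>m^{7/4}$. Before $\theta$ all the variables are bounded by $C_2m^2\le m^3$. The constants $c,C$ below do not depend on $C_2$.

Put $X_i(t)=D_i(t)\mathbf 1\{0\le t<\theta\}$ and $g=m^34^i$. Lemma 6 gives $\mathbb E[X_i(t)\mid\mathcal F_{t-g}]\le Cm$, where we use $L=m^3$ if $t\ge g$ and $L=0$ otherwise.

Consider an arithmetic progression of $m^4$ times with step $g$. Since $0\le X_i\le m^2$, Azuma's inequality shows that the average of $X_i$ along it exceeds $Cm+m$ with probability at most $e^{-m^2/2}$. Take a union bound over $i$ and the last time of the progression. Outside an event of probability $m(n+1)e^{-m^2/2}$, every window of $m^74^i$ consecutive times ending by time $n$ has $X_i$-average at most $Cm$. Call this the good event.

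Let $\bar a_i$ denote the nonincreasing majorants in (8). Divide the lags into such windows, and bound the weights in each window after the first by their average in the preceding one. On the good event, for $T\le n\wedge\theta$,

$$\sum_{s<T}a_i(s)D_i(T-1-s)\le m^{7/4}\sum_{s<m^74^i}\bar a_i(s)+Cm\sum_s\bar a_i(s).$$

Now sum over $i$.

- For the row $e_1$, the two sums of weights total $O(m\log m)$ and $O(m^2)$. So $\langle M\rangle_T\le Cm^3$.
- For the row $\ell_j$, the first sum is at most $C\min(16^{-(i-j)_+},m^74^{i-j})$. The totals are $O(\log m)$ and $O(m)$, so $\langle M\rangle_T\le Cm^2$.

The rounding part of each increment is at most 3 in absolute value, and the input part is a multiple of an independent sign. Hence $\exp(\lambda M_t-\lambda^2\langle M\rangle_t)$ is a supermartingale for $|\lambda|\le1/3$. It follows that

$$\mathbb P\big(|M_T|\ge y,\ \langle M\rangle_T\le v\big)\le2e^{-y^2/(4v)}\qquad(y\le2v/3).$$

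Summing over the possible values $T$ of $\theta$ and over the $m+1$ rows, we obtain

$$\mathbb P(\theta\le n)\le m(n+1)e^{-m^2/2}+2n\,e^{-cC_2^2m}+2nm\,e^{-cm^{3/2}}.$$

This is at most $64^{-m}$ if we take first $C_2$ and then $m$ large. ∎

**The variance.** By Lemma 7, the free chain stays within $\pm C_2m^2$ up to time $n$ with probability tending to one. Apply Lemma 4 to its last $4^m$ steps, with $K=m$ and the bound $C_2m^2$. This shows that $\langle M\rangle_n\ge cm^3$ for the row $e_1$, with probability tending to one. So the free chain has $\mathbb Ew_n^2\asymp m^3$.

Now take $C_0=C_2+1$ and $C_0m^2\le B\le2^m$. Couple the free chain, the quantized chain started at zero, and a stationary quantized chain. By Lemma 7, the first two agree and stay strictly inside the bounds up to time $n$, except with probability $64^{-m}$. The last two are integer valued. By M.1 and Lemma 1(a), they differ at time $n$ with probability at most $CBm2^me^{-cm^2}\le64^{-m}$.

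All three weights are at most $m^34^m$ in absolute value, so their second moments differ by $o(1)$. In the steady state, therefore,

$$\mathbb Ew^2\asymp m^3,\qquad p=\mathbb P(|w|=B)\le2\cdot64^{-m}.$$

**The signal.** In the notation of M.5,

$$2r(t)=2hG_m(t)-\sum_{s=0}^tG_m(t-s)\,\mathbb E\delta_s,\qquad0\le\mathbb E\delta_s\le2hp.$$

Thus $h\,(G_m(t)-(t+1)p)\le r(t)\le hG_m(t)$. By Lemma 1(b), $r(t)\asymp h/\sqrt t$ for $1\le t\le c\,4^m$, and the upper bound holds for all $t\ge1$.

Since $r(t)^2\le m^2$, the noise is of order $m^{3/2}$, which gives the stated SNR. For $m=\lceil\log_4N\rceil$ we have $h^2N/m^3=o(4^m)$, and hence $t^*\asymp h^2N/m^3$. ∎
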